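# The Computational Threshold of Robust Unsupervised Multi-task Learning on Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $K$ unlabeled data sets of size $n$, drawn from $R$-component Gaussian mixtures in $\mathbb R^p$ with similar discriminant coefficients and task-specific weights, means and covariance matrices. A fraction $\epsilon$ of the data sets may be arbitrary outliers. The available guarantees for this model start from an accurate estimate for every task, so they apply once each task can already be clustered alone. We study how many observations per task are needed without such a start. For every fixed $R$ and $\epsilon<1$, we give a polynomial-time algorithm that needs only $n\gtrsim 1+p^R/\sqrt K$, up to logarithms. Without outlier tasks, $n\gtrsim 1+p^R/K+p^{R-1/2}/\sqrt K$ suffices. The algorithm needs no initialization, no label alignment and no large separation. Its excess mis-clustering error has no dimension-dependent contamination term and matches the known minimax lower bound up to logarithms. We prove matching lower bounds on $n$ against low-degree polynomial tests: for all $K$ with outliers, and for $K\le p^3$ without them, which is the entire nontrivial range for binary mixtures. With unlimited computation, $n\gtrsim1+p/K$ suffices in both cases. Thus label alignment and robustness leave the statistical threshold unchanged, but each raises the low-degree threshold by a polynomial factor.

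*Keywords: Multi-task learning, Gaussian mixture models, robustness, label alignment, statistical-computational gap, low-degree polynomials*

## 1 Introduction

### 1.1 Gaussian mixture models (GMMs)

In a GMM with a common covariance matrix, an unobserved label $y\in[R]$ equals $r$ with probability $w_r$, and $z\mid y=r\sim\mathcal N(\mu_r,\Sigma)$. The optimal clustering rule is

$$\mathcal C(z)=\arg\max_r\{\beta_r^\top z-\delta_r+\log w_r\},\qquad \beta_r=\Sigma^{-1}(\mu_r-\mu_1),\quad \delta_r=\tfrac12\beta_r^\top(\mu_r+\mu_1).\tag{1}$$

The vectors $\beta_r$ are the discriminant coefficients.

When $\Sigma$ is unknown, the hard step is to find a first approximation of them. Diakonikolas, Kane and Stewart (2017) constructed mixtures whose first $2R-1$ moments are those of $\mathcal N(0,I_p)$. Low-degree tests need about $p^R$ observations to detect such a hidden direction (Mao and Wein, 2021; Dudeja and Hsu, 2024), and spectral methods match this for a single direction. For $R=2$, Davis, Díaz and Wang (2021) study the resulting gap between $p$ and $p^2$ observations.

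### 1.2 Multi-task learning

Tian, Weng, Xia and Feng (2022) introduced a multi-task model in which the discriminant coefficients lie within distance $h$ of a common center, the other parameters need not be similar, and a fraction $\epsilon<1/3$ of the tasks is arbitrary. They combine EM with the penalty of Duan and Wang (2023). Up to logarithms, their excess mis-clustering error is

$$\frac p{nK}+\frac1n+h^2\wedge\frac pn+\epsilon^2\frac pn .$$

They prove that the first three terms are necessary. They also identify the *alignment problem*: cluster labels must be matched across tasks before information is combined.

Their theorems require $n\gtrsim p$, a large separation and a good initial estimate for every task. By Section 1.1, computing those estimates task by task appears to cost $n\gtrsim p^R$ in the worst case. This leaves a basic question open. *When can related tasks make clustering feasible for a task that cannot be clustered alone?*

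Later work addresses other aspects. Tian, Weng and Feng (2024) give a local analysis of federated EM. Tian, Li and Avella Medina (2026) remove the dimension factor from the contamination term for locally strongly convex risks. Nguyen and Couillet (2023) and Chakraborty and Nandy (2026) treat high-dimensional mixtures with spherical noise, where second moments reveal the cluster directions. Das et al. (2023) show that batches help with a majority of outliers in supervised regression.

### 1.3 Our contributions and paper structure

We show that the answer is governed by

$$n_\star=\begin{cases}p^R/K+p^{R-1/2}/\sqrt K,&\epsilon=0,\\[2pt] p^R/\sqrt K,&0<\epsilon<1.\end{cases}\tag{2}$$

1. If $n$ exceeds $1+n_\star$ by a polylogarithmic factor, a polynomial-time algorithm attains the rate $p/(nK)+1/n+h^2\wedge(p/n)$, up to logarithms, on every non-outlier task (Theorem 1). It allows $n\ll p$ and a majority of outlier tasks.
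2. Without a limit on running time, $n_\star$ can be replaced by $p/K$ (Theorem 2).
3. Below $n_\star$, low-degree polynomials cannot distinguish the data from pure noise (Theorem 3). For $\epsilon=0$ we prove this when $K\le p^3$.

The table summarizes the thresholds, omitting logarithms.

| Setting | Observations per task | Tasks needed if $R=2$ and $n$ is polylogarithmic |
|---|---|---|
| Unlimited time, any fixed $\epsilon<1$ | $p/K$ | $p$ |
| Polynomial time, identical tasks pooled | $p^R/K$ | $p^2$ |
| Polynomial time, heterogeneous tasks | $p^R/K+p^{R-1/2}/\sqrt K$ | $p^3$ |
| Polynomial time, outlier tasks | $p^R/\sqrt K$ | $p^4$ |

Section 2 gives the model, method and theorems. Section 3 discusses their limits. All proofs are in the supplementary materials.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projection on $V$. A subspace is identified with a matrix of orthonormal basis vectors. Positive constants $c,C$ depend only on the fixed quantities $R,d,M,\epsilon$ of Section 2.1. Put $L=\log(3pnK)$, and write $a\preccurlyeq b$ for $a\le CL^Cb$.

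## 2 Multi-task Learning

### 2.1 Problem setting

There is an unknown set $S\subseteq[K]$ with $|S|\ge(1-\epsilon)K$. The tasks in $S$ are independent. Task $k\in S$ consists of $n$ independent observations from a GMM with $R\ge2$ components and parameters $(w_r^{(k)},\mu_r^{(k)},\Sigma^{(k)})$. The data of the other tasks have an arbitrary joint law, independent of the data in $S$. Let $\beta^{(k)}=(\beta_2^{(k)},\dots,\beta_R^{(k)})\in\mathbb R^{p\times(R-1)}$.

**Assumption 1.**

(i) For $k\in S$ and $r\ne s$,
$$w_r^{(k)}\ge M^{-1},\quad \|\mu_r^{(k)}\|\le M,\quad \|\mu_r^{(k)}-\mu_s^{(k)}\|\ge M^{-1},\quad M^{-1}I\preceq\Sigma^{(k)}\preceq MI.$$

(ii) There are a matrix $B$ with at most $d$ columns and matrices $A_k$ such that, for all $k\in S$,
$$\|B\|\vee\|A_k\|\le M,\qquad\|\beta^{(k)}-BA_k\|\le h,\qquad\frac1{|S|}\sum_{l\in S}A_lA_l^\top\succeq M^{-1}I.$$

**Remark 1.** Up to constants, the model of Tian et al. (2022) with equal sample sizes is the case $A_k=I$, with the common centers as the columns of $B$. These columns need not be linearly independent. Assumption 1 also lets different tasks use different directions of a shared subspace. The separation $M^{-1}$ can be any positive constant.

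For estimates $(\widehat w_r,\widehat\beta_r,\widehat\delta_r)$ of task $k$, let $\mathrm{err}_k$ be
$$\max_r\big\{|\widehat w_r-w_r|\vee\|\widehat\beta_r-\beta_r\|\vee|\widehat\delta_r-\delta_r|\big\},$$
minimized over relabelings of the true components. Let $\mathcal E_k$ be the mis-clustering probability of the plug-in version of (1) on a new observation, minimized over relabelings, minus the Bayes error.

### 2.2 Method

The method first finds a subspace of bounded dimension in which most tasks have distinct cluster means. A mixture fitted in that subspace supplies noisy surrogate labels. These turn clustering into a multi-task regression problem.

The algorithm knows $R,d,M,\epsilon$, but not $S$, $B$ or $h$. Each task is split into $O(\log n)$ folds of size $n_1\ge cn/L$, and every step uses a fresh fold. The constants $\omega,c_1,C_0,C_1,\lambda_0,T_1$ are fixed in the proofs. Singular matrices are inverted by the pseudoinverse.

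Suppose the rows of a matrix $H$ are indexed by a tensor product with first factor $\mathbb R^p$. Let $H^\flat$ be the matrix with $p$ rows obtained by moving all other indices to the columns. Let $\mathrm{top}(H,s)$ be the span of its left singular vectors with singular value above $s$. Then

$$\dim\mathrm{top}(H,s)\le\|H\|_F^2/s^2,\qquad\|u^\top H^\flat\|\le s\quad\text{for unit }u\perp\mathrm{top}(H,s).\tag{3}$$

**Algorithm 1: SCREEN.** The input is $Y_{ki}\in\mathbb R^{D_1\times D_2}$ for $k\in[K]$, $i\in[b]$, where $\mathbb R^{D_1}=\mathbb R^p\otimes\mathbb R^{D_1/p}$.

1. Form
$$U_k=b^{-2}\sum_{i\ne j}Y_{ki}\otimes Y_{kj}^\top,\qquad\Gamma_k=b^{-2}\sum_i\mathrm{vec}(Y_{ki})\mathrm{vec}(Y_{ki})^\top.$$
2. Maximize $\sum_k\min(a_k,\omega)$, to additive accuracy $\omega^2K$, over $a\in[0,1]^K$ and $H$ subject to
$$\|H\|_F\le K,\qquad\Big\|\sum_ka_kU_k-H\Big\|\le\omega^2K,\qquad\Big\|\sum_ka_k\Gamma_k\Big\|\le\omega^2K.\tag{4}$$
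3. Return $\mathrm{top}(H,\omega^2K)$.

The last two constraints together bound a weighted sum of squared task averages, which outliers cannot cancel. The off-diagonal and diagonal parts of these squares are arranged into matrices in different ways, and this gives the sharp sample size. The concave objective leaves some weight on almost all non-outlier tasks, even when they are a minority.

Kronecker-square certificates come from tensor PCA (Hopkins, Shi and Steurer, 2015). Spreading weight as evenly as possible is an idea from list decoding (Karmalkar, Klivans and Kothari, 2019; Raghavendra and Yau, 2020). The next routine grows a subspace greedily, in the spirit of Shalev-Shwartz, Gonen and Shamir (2011). In it, $\widehat{\mathbb E}$ and $\widehat Q$ denote a sample mean and the sample covariance within one task.

**Algorithm 2: REFINE$(V,T)$.**

1. Each task fits a GMM to its data projected on $V$. It obtains weights $\widehat w_r$ and bounded functions $\psi_r$ with $\mathbb E[z\psi_r(z)]\approx\mu_r$, as constructed in Lemma 4. Put $\Psi=(\psi_2-\psi_1,\dots,\psi_R-\psi_1)^\top$.
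2. Set $W=\{0\}$. For $t=0,\dots,T-1$, with $\lambda_t=(1-c_1)^{t/2}\lambda_0$:
   - Each task computes $\widehat\Theta_k=W(W^\top\widehat QW)^{-1}W^\top\widehat{\mathbb E}[z\Psi(z)^\top]$.
   - From disjoint pairs $(z,z')$ of a new fold, it forms
   $$Y_{ki}=(C_1\lambda_t)^{-1}\big[z\Psi(z)^\top-\tfrac12(z-z')(z-z')^\top\widehat\Theta_k\big].\tag{5}$$
   - Replace $W$ by $W+\mathrm{SCREEN}(\{Y_{ki}\})$.
3. Return $W$.

**Algorithm 3: Multi-task clustering.**

1. For each $m=3,\dots,2R$, cut a fold into blocks $(z_1,\dots,z_m)$. For each block form
$$Y_{ki}=\frac1{C_0m}\mathrm{Re}\Big(\sum_{j=1}^me^{2\pi\mathrm ij/m}z_j\Big)^{\otimes m},$$
reshaped as a $p^{\lceil m/2\rceil}\times p^{\lfloor m/2\rfloor}$ matrix, and apply SCREEN. If $\epsilon=0$ and $m=2R$, instead average all the $Y_{ki}$, soft-threshold the singular values at $\omega$ to get $H$, and take $\mathrm{top}(H,\omega)$. Let $V_0$ be the sum of the resulting subspaces.
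2. Let $V_1=\mathrm{REFINE}(V_0,T_1)$ and $W=\mathrm{REFINE}(V_1,\lceil C\log n\rceil)$.
3. With $\widehat w_r,\psi_r$ from the second call, each task computes $\widehat\mu_r=W^\top\widehat{\mathbb E}[z\psi_r(z)]$. It forms $\widehat\Sigma$ by subtracting from $W^\top\widehat QW$ the covariance of the points $\widehat\mu_r$ under the weights $\widehat w_r$. It then sets
$$\widehat\beta_r=W\widehat\Sigma^{-1}(\widehat\mu_r-\widehat\mu_1),\qquad\widehat\delta_r=\tfrac12\widehat\beta_r^\top W(\widehat\mu_r+\widehat\mu_1).$$
4. Put $\zeta'=CL^C\sqrt{p/n}$. If $\zeta'\le c$, repeat Step 3 with $W=\mathbb R^p$. A task switches to this second estimate if the two differ by more than $2\zeta'$ in the norm defining $\mathrm{err}_k$.

### 2.3 Theory

**Theorem 1 (Upper bound in polynomial time).** Fix $R,d,M$ and $\epsilon\in[0,1)$. There are constants $h_0,C>0$ with the following property. Suppose Assumption 1 holds with $h\le h_0$, and
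$$n\ge CL^C(1+n_\star).$$
Then Algorithm 3 runs in polynomial time, and with probability at least $1-(pnK)^{-1}$, for all $k\in S$,

$$\mathrm{err}_k^2\vee\mathcal E_k\le CL^C\Big(\frac p{nK}+\frac1n+h^2\wedge\frac pn\Big).\tag{6}$$

Tian et al. (2022) prove their minimax lower bounds in the range $n\gtrsim p+\log K$. In that range, (6) matches them up to logarithms. The term $\epsilon^2p/n$ of their upper bound is absent.

**Theorem 2 (Upper bound with unlimited time).** If Step 1 of Algorithm 3 is replaced by an exhaustive search, the same guarantee (6) holds whenever $h\le h_0$ and $n\ge CL^C(1+p/K)$.

The next theorem shows that the gap between these conditions cannot be closed in the low-degree framework (see Kunisky, Wein and Bandeira, 2019). Let $\mathbb P_0$ be the law of $nK$ independent $\mathcal N(0,I_p)$ vectors.

**Theorem 3 (Low-degree lower bound).** Fix $R\ge2$ and $\epsilon\in[0,1)$. If $\epsilon=0$, suppose $K\le p^3$. There are constants $M,C$ such that the following holds whenever $D\ge C$ and
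$$1\le n\le n_\star/D^{R+2}.$$
There is a prior on instances whose marginal data law $\mathbb P_1$ satisfies

$$|\mathbb E_1f-\mathbb E_0f|\le CD^{-1/2}\sqrt{\mathrm{Var}_0(f)}\tag{7}$$

for every polynomial $f$ of degree at most $D$ in all the data. The prior has these properties.

(i) The instance obeys Section 2.1 with $d=1$ and $h=0$. This holds surely if $\epsilon=0$, and with probability at least $1-e^{-\epsilon K/6}$ otherwise.

(ii) If $\epsilon>0$ or $R=2$, all tasks in $S$ have the same discriminant coefficients, as in Tian et al. (2022).

(iii) If $\epsilon=0$ or $K\le p^2$, the minimum Mahalanobis separation can be any prescribed constant, on which $M,C$ then depend. Otherwise it is a constant of order $\epsilon^{1/(2R)}$.

With $D=\lceil\log^2p\rceil$, Theorems 1 and 3 match up to logarithms. For bounded $K$, the two values in (2) have the same order, and the prior without outliers can be used.

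**Remark 2.** Estimation is at least as hard as this testing problem. In the priors, all discriminant coefficients are parallel to one unit vector $v$. For some Hermite polynomial $\chi_j$ and all unit $u$, the tasks in $S$ satisfy $|\mathbb E\chi_j(u^\top z)|=c|u^\top v|^j$. Estimate a direction $u$ for each task from half of the data, and average $\chi_j(u^\top z)$ over the other half. Under $\mathbb P_0$ this average is $O_{\mathbb P}(n^{-1/2})$. Suppose the estimates have constant correlation with $v$ on a constant fraction of $S$. Then, as $n\to\infty$, counting the large averages distinguishes $\mathbb P_1$ from $\mathbb P_0$.

### 2.4 Initialization and cluster alignment

Algorithm 3 never matches labels across tasks. Relabeling a task multiplies $\beta^{(k)}$ on the right by an invertible matrix, and the tasks exchange only subspaces.

The alignment problem still has a cost. For $R=2$, $\epsilon=0$ and $K>p$, the hard instance has the same $\beta$ and $\Sigma$ in every task. The two weights are $(3\pm\sqrt3)/6$, and each task independently decides which cluster is the larger. If those decisions were revealed, one could reflect the data as needed and pool them. Theorem 1 for a single task would then require only $n\gtrsim p^2/K$. The term $p^{3/2}/\sqrt K$ is therefore the price of not knowing the alignment.

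Similarly, the non-outlier tasks in the hard instance for $\epsilon>0$ are identically distributed. The increase from $p^R/K$ to $p^R/\sqrt K$ is the price of not knowing $S$.

## 3 Discussions

Theorem 3 is an unconditional statement about polynomial tests. For general polynomial-time algorithms it is evidence of hardness, not a proof.

Three cases of the lower bound remain open:

- $\epsilon=0$, $R\ge3$ and $K>p^3$.
- $\epsilon=0$, $R\ge3$ and $K>p$ within the narrower common-center model. Our instance there has coefficients that agree only up to sign.
- $\epsilon>0$ and $K>p^2$ when the separation is large relative to $\epsilon$.

The upper bounds use independence between outlier and non-outlier data. The constants and the exponent of the running time are large, so Algorithm 3 is meant to locate the threshold rather than to be used in practice.

# Supplementary Materials

## S.1 Proof of Theorem 1

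At each step we condition on the outlier data and on all folds used earlier. "With high probability" (w.h.p.) means with probability at least $1-(pnK)^{-10}$. We use $O(KL)$ such events, so a union bound gives the probability in the theorem. Task superscripts are dropped when one task is considered.

### S.1.1 Lemmas

Say that a random $D_1\times D_2$ matrix $Y$ has *scale* $\sigma\ge1$ if, for all matrices $A$ and all $q\ge2$,
$$\mathbb E\langle A,Y\rangle^2\le\sigma^2\|A\|_F^2,\qquad(\mathbb E\|Y\|_F^q)^{1/q}\le q^R\sigma\sqrt{D_1D_2}.$$

**Lemma 1 (Screening).** Fix $\omega\in(0,1)$ and $G\subseteq[K]$. Let $b\le n$ and $\log(D_1D_2)\le CL$. Suppose the inputs $Y_{ki}$, $k\in G$, are independent and identically distributed within each task, with scale $\sigma$ and mean $T_k$, where $\|T_k\|_F\le1$. The tasks in $G$ are independent, and the other inputs are arbitrary. Put
$$\nu=\frac b{\sigma^2},\qquad\varrho=\frac1\nu+\frac{D_1+D_2}{K\nu}+\frac{D_1D_2}{K\nu^2}.$$
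The output $V$ of SCREEN always has $\dim V\le\omega^{-4}$. If $\varrho\le\omega^4/(CL^C)$, then w.h.p.
$$\frac1K\sum_{k\in G}(x^\top T_ky)^2\le10\omega$$
for all unit $y$ and all $x=u\otimes x'$ with $u,x'$ unit and $u\perp V$.

Write $\kappa_m(\cdot)$ for the $m$-th cumulant. The identity behind the next lemma is due to Good (1975).

**Lemma 2 (Cumulants).** For a large constant $C_0$ and $k\in S$, the matrices in Step 1 of Algorithm 3 have scale $C$. Their mean satisfies $\|T_k\|_F\le1$ and $\langle T_k,u^{\otimes m}\rangle=\kappa_m(u^\top\mu_y^{(k)})/C_0$ for all $u$.

The following inequality quantifies a classical fact about mixtures with a common variance (Lindsay, 1989; Wu and Yang, 2020). The sign of its last term is what permits plain averaging at order $2R$.

**Lemma 3.** Let $X$ take the values $x_1,\dots,x_R\in[-M,M]$, not necessarily distinct, with probabilities at least $1/M$. Then
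$$\mathrm{Var}(X)^R\le C\sum_{m=3}^{2R-1}|\kappa_m(X)|-\kappa_{2R}(X).$$

Put $c_0=M^{-5}/8$ and $\alpha=(1-\epsilon)/(2M^3)$. Call a task in $S$ *visible* in $V$ if $\|P_V(\mu_r-\mu_s)\|\ge c_0$ for all $r\ne s$. Constants written $C_V$ may also depend on a fixed bound for $\dim V$.

**Lemma 4 (Surrogate labels).** Let $\dim V$ be bounded. From one fold of a task visible in $V$, one can compute in polynomial time weights $\widehat w_r$ and functions $|\psi_r|\le C_V$ such that w.h.p., after relabeling,
$$|\widehat w_r-w_r|+\|\mathbb E[z\psi_r(z)]-\mu_r\|\le C_V\sqrt{L/n_1}\qquad(r\in[R]).$$
The expectation is over a new observation.

**Lemma 5 (Refinement).** There are constants $\omega_0,c_1,C_1,\lambda_0$, independent of $V$, with the following property. Let $\omega\le\omega_0$ be fixed, let $\dim V$ be bounded, and let all but $\alpha K$ tasks of $S$ be visible in $V$. Put
$$\lambda_*=Ch+C_VL^C\sqrt{1/n+p/(nK)},$$
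where $C_V$ may depend on $\omega$, and suppose $\lambda_*\le1$. For $T\le CL$, the output $W$ of REFINE$(V,T)$ has $\dim W\le T\omega^{-4}$, and w.h.p.
$$\|P_{W^\perp}B\|_F\le C(\lambda_T+\lambda_*).$$

**Lemma 6.** Under Assumption 1(i), $\mathcal E_k\le C\,\mathrm{err}_k^2$.

### S.1.2 Main proof of Theorem 1

**(I) A criterion for visibility.** Let $\Delta=\mu_r-\mu_s$ for a task in $S$. Then $\Sigma^{-1}\Delta=\beta_r-\beta_s=Ba+e$ with $\|a\|\le2M$ and $\|e\|\le2h$. Splitting $\Delta$ along $V$ and $V^\perp$ gives
$$M^{-3}\le\Delta^\top\Sigma^{-1}\Delta\le2M^2\|P_V\Delta\|+2M\|B^\top P_{V^\perp}\Delta\|+4Mh.$$
Hence, for $h_0\le M^{-4}/16$,

$$\|B^\top P_{V^\perp}\Delta\|\le M^{-4}/8\quad\Longrightarrow\quad\|P_V\Delta\|\ge2c_0.\tag{S.1}$$

The premise holds for all tasks in $S$ if $\|P_{V^\perp}B\|\le M^{-5}/16$.

**(II) Most tasks are visible in $V_0$.** By Lemma 2, the call to SCREEN at order $m$ has
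$$\varrho\preccurlyeq\frac1n+\frac{p^R}{Kn}+\frac{p^m}{Kn^2}.$$
SCREEN is used for $m\le2R$ if $\epsilon>0$, and for $m\le2R-1$ if $\epsilon=0$. In both cases the assumption on $n$ gives the hypothesis of Lemma 1 with $G=S$. By Cauchy–Schwarz, for these orders and all unit $u\perp V_0$,

$$\frac1K\sum_{k\in S}|\kappa_m(u^\top\mu_y^{(k)})|\le C\sqrt\omega.\tag{S.2}$$

Now let $\epsilon=0$ and $m=2R$. Let $\widehat T$ be the average of all $Y_{ki}$, and let $\bar T=K^{-1}\sum_kT_k$. Lemma 7(i) in Section S.4 gives, w.h.p.,
$$\|\widehat T-\bar T\|\preccurlyeq\sqrt{p^R/(Kn)}+p^R/(Kn),$$
so $\|\widehat T-\bar T\|\le\omega$. The soft-thresholded matrix satisfies $\|H-\bar T\|\le2\omega$. By Weyl's inequality it also satisfies $\|H\|_F\le\|\bar T\|_F\le1$. Thus (3) yields

$$\Big|\frac1K\sum_{k\in S}\kappa_{2R}(u^\top\mu_y^{(k)})\Big|\le C\sqrt\omega\qquad\text{for unit }u\perp V_0.\tag{S.3}$$

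For $\epsilon>0$, (S.3) follows from (S.2). In both cases $\dim V_0\le2R\omega^{-4}$.

Average Lemma 3 over $S$, and use (S.2), (S.3) and Jensen's inequality. This gives
$$\frac1K\sum_{k\in S}\mathrm{Var}(u^\top\mu_y^{(k)})\le C\omega^{1/(2R)}\qquad\text{for unit }u\perp V_0.$$
Each variance is at least $w_rw_s\{u^\top(\mu_r-\mu_s)\}^2$. Applying the bound to the normalized columns of $P_{V_0^\perp}B$, we get
$$\frac1K\sum_{k\in S}\max_{r,s}\|B^\top P_{V_0^\perp}(\mu_r^{(k)}-\mu_s^{(k)})\|^2\le C\omega^{1/(2R)}.$$
Fix $\omega\le\omega_0$ small enough. By Markov's inequality and (S.1), all but $\alpha K$ tasks of $S$ are visible in $V_0$.

**(III) The two refinements.** Since $n_\star\ge p/K$, the quantity $\lambda_*$ is below any required constant once $h_0$ is small and the constant in the sample size condition is large. For a large constant $T_1$, Lemma 5 gives $\|P_{V_1^\perp}B\|\le M^{-5}/16$, with $\dim V_1$ bounded. By (S.1), every task in $S$ is visible in $V_1$. A second application of Lemma 5, with $\lambda_T\le n^{-1/2}$, gives
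$$\dim W\le CL,\qquad\|P_{W^\perp}B\|\le C\lambda_*.$$

**(IV) The plug-in estimates.** Label each task as in Lemma 4. By that lemma and Lemma 8, $\widehat w_r$, $\widehat\mu_r$ and $\widehat\Sigma$ estimate $w_r$, $W^\top\mu_r$ and $W^\top\Sigma W$ with error $\preccurlyeq n^{-1/2}$. So $\widehat\beta_r$ is within the same order of
$$\beta_r^W=W(W^\top\Sigma W)^{-1}W^\top\Sigma\beta_r.$$
This is the $\Sigma$-orthogonal projection of $\beta_r$ on $W$. Therefore
$$\|\beta_r^W-\beta_r\|\le M\|P_{W^\perp}\beta_r\|\le C\lambda_*.$$
The bound for $\widehat\delta_r$ follows because $\beta_r^W\in W$ and the means are bounded. Thus Step 3 has error $\eta\le C\lambda_*$.

If $\zeta'\le c$, the same argument with $W=\mathbb R^p$ bounds the error of the second estimate by $\zeta'$, with the same labels. If Step 4 keeps the first estimate, its error is at most $\eta\wedge3\zeta'$. If it switches, then $\eta>\zeta'$, and the error is at most $\eta\wedge\zeta'$. If instead $\zeta'>c$, then $h\le C\zeta'$ already.

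In every case $\mathrm{err}_k^2$ is bounded as in (6), and Lemma 6 gives the bound on $\mathcal E_k$.

Finally, (4) is a semidefinite program of polynomial size, with a bounded and strictly feasible constraint set. It is solved $O(\log n)$ times. The other steps are linear algebra and Lemma 4, so the running time is polynomial in the input size. ∎

### S.1.3 Proofs of lemmas

**Proof of Lemma 1.** The dimension bound follows from (3). Write $\|Z\|_{(q)}=(\mathbb E\|Z\|^q)^{1/q}$, with $q$ a large multiple of $L$. By Markov's inequality, $\|Z\|\le e\|Z\|_{(q)}$ w.h.p. The moment bounds below hold equally with $2q$ in place of $q$.

*Concentration.* For $k\in G$, put $X_{ki}=Y_{ki}-T_k$, and let $\bar X_k,\bar Y_k$ be the task averages. Define $U_k^0,\Gamma_k^0$ like $U_k,\Gamma_k$, with $X$ in place of $Y$. Then

$$U_k=(1-1/b)\big(T_k\otimes T_k^\top+\bar X_k\otimes T_k^\top+T_k\otimes\bar X_k^\top\big)+U_k^0.\tag{S.4}$$

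Each $X=X_{ki}$ has scale $2\sigma$, and
$$\mathbb EXX^\top\preceq\sigma^2D_2I,\qquad\mathbb EX^\top X\preceq\sigma^2D_1I.$$
Put $\Lambda=(D_1+D_2)/\nu+D_1D_2/\nu^2\le K\varrho$. Since $\sigma/b\le1/\nu$, Lemma 7 gives
$$\|\bar X_k\|_{(q)}\preccurlyeq\sqrt\Lambda,\qquad\Big\|b^{-2}\sum_iX_{ki}X_{ki}^\top\Big\|_{(q)}\preccurlyeq\Lambda.$$
Factor $X\otimes X^\top=(X\otimes I)(I\otimes X^\top)$. The Cauchy–Schwarz inequality for matrix sums then gives
$$\Big\|\sum_iX_{ki}\otimes X_{ki}^\top\Big\|\le\Big\|\sum_iX_{ki}X_{ki}^\top\Big\|.$$
Since $U_k^0=\bar X_k\otimes\bar X_k^\top-b^{-2}\sum_iX_{ki}\otimes X_{ki}^\top$, we obtain $\|U_k^0\|_{(q)}\preccurlyeq\Lambda$.

Split the centered matrix $U_k^0$ into its sums over $i<j$ and $i>j$. Within either sum, a product of two different terms contains some index exactly once, so it has mean zero. Hence
$$\|\mathbb EU_k^0U_k^{0\top}\|\vee\|\mathbb EU_k^{0\top}U_k^0\|\le2b^{-2}\|\mathbb EXX^\top\|\,\|\mathbb EX^\top X\|\le2\Lambda.$$
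The two linear terms in (S.4) have matrix variance at most $\Lambda$ and norm at most $\|\bar X_k\|$. Apply Lemma 7(i) across tasks. The sum over $G$ of each of the three random terms in (S.4) has norm
$$\preccurlyeq\sqrt{K\Lambda}+\Lambda\le2K\sqrt\varrho.$$
Lemma 7(ii), applied to all pairs $(k,i)$, gives
$$\Big\|\sum_G\Gamma_k\Big\|_{(q)}+\Big\|\sum_G\Gamma_k^0\Big\|_{(q)}\preccurlyeq\frac K\nu+\frac{D_1D_2}{\nu^2}\le K\varrho.$$

By the hypothesis on $\varrho$, two facts therefore hold w.h.p. First, the point
$$a=\mathbf 1_G,\qquad H=(1-1/b)\sum_GT_k\otimes T_k^\top$$
is feasible in (4). Second,

$$\Big\|\sum_GU_k^0\Big\|+\Big\|\sum_G\Gamma_k^0\Big\|\le\omega^2K.\tag{S.5}$$

*The weights.* Let $(a,H)$ be the computed solution. By convexity, the weights $(1-\omega)a+\omega\mathbf 1_G$ are feasible. Their objective value is at least
$$\omega|G|+(1-\omega)\sum_{k\notin G}\min(a_k,\omega).$$
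Near-optimality of $a$ implies

$$\sum_G(\omega-a_k)_+\le\omega\sum_{k\notin G}\min(a_k,\omega)+\omega^2K\le2\omega^2K.\tag{S.6}$$

*The subspace.* For every task, in $G$ or not,
$$(x^\top\bar Y_ky)^2=(x\otimes y)^\top U_k(y\otimes x)+\mathrm{vec}(xy^\top)^\top\Gamma_k\mathrm{vec}(xy^\top).$$
For $x,y$ as in the lemma, (3) and (4) give
$$\sum_{k\le K}a_k(x^\top\bar Y_ky)^2\le3\omega^2K.$$
All terms are nonnegative, so those outside $G$ can be dropped. The same identity for $X$, together with (S.5), gives $\sum_G(x^\top\bar X_ky)^2\le\omega^2K$. Thus
$$\sum_Ga_k(x^\top T_ky)^2\le8\omega^2K.$$
Finally, $\omega\le a_k+(\omega-a_k)_+$ and $|x^\top T_ky|\le1$. With (S.6), this yields $\omega\sum_G(x^\top T_ky)^2\le10\omega^2K$. ∎

**Proof of Lemma 2.** Let $\xi=\sum_je^{2\pi\mathrm ij/m}z_j$. Expanding $\log\mathbb E\exp(tu^\top\xi)$ shows that the $l$-th cumulant of $u^\top\xi$ is
$$\kappa_l(u^\top z)\sum_je^{2\pi\mathrm ijl/m}.$$
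This vanishes for $1\le l<m$. Hence $\mathbb E(u^\top\xi)^m=m\kappa_m(u^\top z)=m\kappa_m(u^\top\mu_y)$, because $m\ge3$. The cumulant tensor of $\mu_y$ is a bounded combination of tensor products of its moments, so it has bounded Frobenius norm. This fixes $C_0$.

Since $\sum_je^{4\pi\mathrm ij/m}=0$, we can write $\xi=v+(m\Sigma)^{1/2}g$. Here $g$ has independent standard circular complex Gaussian coordinates, and $v$ is independent of $g$ with $\|v\|\le mM$.

The monomials in $g$ are orthogonal, with $\mathbb E|g_1^{l_1}\cdots g_p^{l_p}|^2=l_1!\cdots l_p!$. Therefore $\mathbb E|\langle A,g^{\otimes l}\rangle|^2\le l!\|A\|_F^2$ for every tensor $A$. Expand $\xi^{\otimes m}$ into $2^m$ terms and condition on $v$. This gives $\mathbb E|\langle A,\xi^{\otimes m}\rangle|^2\le C\|A\|_F^2$. Lastly,
$$(\mathbb E\|\xi\|^{mq})^{1/q}\le C(qp)^{m/2}\le Cq^R\sqrt{D_1D_2}.\qquad∎$$

**Proof of Lemma 3.** The case of zero variance is trivial. First consider laws with mean 0, variance 1 and $R$ weights at least $1/M$. Their atoms are bounded by $\sqrt M$, so they form a compact set.

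Suppose $\kappa_3=\dots=\kappa_{2R-1}=0$. Then $X$ and $g\sim\mathcal N(0,1)$ share $2R-1$ moments, and their moments of order $2R$ differ by $\kappa_{2R}$. For the monic polynomial $P(x)=\prod_r(x-x_r)$,
$$0=\mathbb EP(X)^2=\mathbb EP(g)^2+\kappa_{2R}\ge R!+\kappa_{2R}.$$
So $\kappa_{2R}\le-2$.

It follows that $\sum_{m=3}^{2R-1}|\kappa_m|$ is bounded away from zero on the compact subset $\{\kappa_{2R}\ge-1\}$. Since $\kappa_{2R}$ is bounded, a large $C$ gives $1\le C\sum_{m=3}^{2R-1}|\kappa_m|-\kappa_{2R}$ on that subset. Off the subset this inequality is immediate.

For standard deviation $s\le M$, rescaling gives
$$s^{2R}\le C\sum_{m=3}^{2R-1}s^{2R-m}|\kappa_m|-\kappa_{2R}.\qquad∎$$

**Proof of Lemma 4.** The vector $x=V^\top z$ follows a GMM with parameter $\theta=(w_r,\bar\mu_r,\bar\Sigma)$, where $\bar\mu_r=V^\top\mu_r$ and $\bar\Sigma=V^\top\Sigma V$. Let $\Xi$ be the compact parameter set given by Assumption 1(i), with $2M$ in place of $M$ and separation $c_0/2$. Regard the characteristic function $\phi_\theta$ as an element of $L^2(\mathcal N(0,I))$.

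We claim that on $\Xi$, with $\pi$ ranging over relabelings,

$$\min_\pi\|\theta-\pi\theta'\|\le C_V\|\phi_\theta-\phi_{\theta'}\|.\tag{S.7}$$

A finite Gaussian mixture determines its components and weights up to order (Yakowitz and Spragins, 1968). The derivative of $\phi_\theta(t)$ in a direction $(\dot w,\dot\mu,\dot\Sigma)$ is
$$e^{-t^\top\bar\Sigma t/2}\sum_r\big(\dot w_r+\mathrm iw_r\dot\mu_r^\top t-\tfrac12w_rt^\top\dot\Sigma t\big)e^{\mathrm i\bar\mu_r^\top t}.$$
Exponentials with distinct frequencies are linearly independent over the polynomials, so this derivative is injective.

If (S.7) failed, take convergent sequences of pairs that violate it with growing constants. By identifiability, their limits agree after relabeling. A limit point of their normalized differences then lies in the kernel of the derivative, a contradiction.

By the bounded differences inequality, the empirical characteristic function is w.h.p. within $C\sqrt{L/n_1}$ of $\phi_\theta$. Let $\widehat\theta$ minimize the distance to it over a grid of mesh $1/n$ in $\Xi$. The grid has polynomial size, and the squared distance is a sum of explicit Gaussian integrals. By (S.7), $\|\widehat\theta-\theta\|\le C_V\sqrt{L/n_1}$ after relabeling.

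Let $f_{s0}$ be the density of $\mathcal N(\bar\mu_s,\bar\Sigma)$, and put $f_{sj}(x)=(x-\bar\mu_s)_jf_{s0}(x)$ for $j\ge1$. These functions are linearly independent, by the same fact about exponentials. Their Gram matrix in $L^2(dx)$ is thus uniformly invertible on $\Xi$. With hats denoting evaluation at $\widehat\theta$, let $\psi_r$ be the linear combination of the $\widehat f_{sj}$ that satisfies
$$\int\psi_r\widehat f_{s0}=\frac{\mathbf 1\{r=s\}}{\widehat w_r},\qquad\int\psi_r\widehat f_{sj}=0\quad(j\ge1).$$
Then $|\psi_r|\le C_V$. We view $\psi_r$ as a function of $z$ through $x$.

Gaussian conditioning gives $\mathbb E[z\mid x,y=s]=\mu_s+J(x-\bar\mu_s)$, where $J=\Sigma V\bar\Sigma^{-1}$ and $\|J\|\le M^2$. Therefore
$$\mathbb E[z\psi_r]=\sum_sw_s\Big\{\mu_s\int\psi_rf_{s0}+J\Big(\int\psi_rf_{sj}\Big)_{j\ge1}\Big\}.$$
The maps $\theta\mapsto f_{sj}$ are Lipschitz into $L^1(dx)$. The right side is thus within $C_V\|\widehat\theta-\theta\|$ of $\mu_r$. ∎

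**Proof of Lemma 5.** The dimension bound follows from Lemma 1. Let $G$ be the set of visible tasks. Let $\zeta=C_VL^C/\sqrt n\le1$ bound the errors in Lemma 4 and in (S.10) below. Constants written $c,C$ in (S.8), (S.9) and the progress step do not depend on $V$ or $\omega$.

*The regression targets.* For $k\in G$, put
$$Q_k=\mathrm{Cov}(z),\qquad\Theta_k=Q_k^{-1}\mathbb E[z\Psi(z)^\top],\qquad N=(\mu_2-\mu_1,\dots,\mu_R-\mu_1).$$
We have $Q_k=\Sigma+N\Omega N^\top$, where $\Omega$ is the covariance of $(\mathbf 1\{y=r\})_{r\ge2}$. So $cI\preceq Q_k\preceq CI$. Direct multiplication shows that $Q_k^{-1}N=\beta^{(k)}\Pi$, where
$$\Pi=I-\Omega N^\top Q_k^{-1}N,\qquad\Pi^{-1}=I+\Omega N^\top\beta^{(k)}.$$
Both matrices are bounded.

Relabeling multiplies $N$ on the right by one of finitely many invertible matrices. The choice of $\alpha$ gives $K^{-1}\sum_GA_kA_k^\top\succeq(1-\epsilon)I/(2M)$. Hence Lemma 4 yields

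$$\Theta_k=B\widetilde A_k+E_k,\quad\|\widetilde A_k\|\le C,\quad\|E_k\|_F\le C(h+\zeta),\quad\frac1K\sum_G\widetilde A_k\widetilde A_k^\top\succeq cI.\tag{S.8}$$

Let $\Theta_k^W$ be the columnwise $Q_k$-orthogonal projection of $\Theta_k$ on $W$. Define
$$e_k=\|Q_k^{1/2}(\Theta_k-\Theta_k^W)\|_F,\qquad\Phi(W)=\frac1K\sum_Ge_k^2.$$
The function $\Phi$ does not increase as $W$ grows. Choose $\lambda_0$ so that $\Phi(\{0\})\le\lambda_0^2$. Since $e_k$ is within constant factors of $\|P_{W^\perp}\Theta_k\|_F$, (S.8) implies

$$\|P_{W^\perp}B\|_F\le C\big(\sqrt{\Phi(W)}+h+\zeta\big),\qquad e_k\le C\big(\|P_{W^\perp}B\|_F+h+\zeta\big).\tag{S.9}$$

It suffices to prove the following claim. If $\lambda=\lambda_t\ge\lambda_*$ and $\Phi(W)\le\lambda^2$, then w.h.p. the next subspace $W'$ has $\Phi(W')\le(1-c_1)\lambda^2$. Induction and monotonicity then give $\Phi\le\lambda_T^2\vee\lambda_*^2$ at the end, and (S.9) finishes the proof.

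*Applying Lemma 1.* By (S.9), $\|P_{W^\perp}B\|_F\le C\lambda$ and $e_k\le C\lambda$ for all $k\in G$. Since $\dim W\le T\omega^{-4}$, Lemma 8 gives, w.h.p.,

$$\|\widehat\Theta_k-\Theta_k^W\|_F\le\zeta.\tag{S.10}$$

The matrices (5) have mean $Q_k(\Theta_k-\widehat\Theta_k)/(C_1\lambda)$. Its Frobenius norm is at most 1 when $C_1$ is large. The matrices have scale $C_V/\lambda$, because $z$ is sub-Gaussian while $\Psi$ and $\widehat\Theta_k$ are bounded. Here $D_1=p$ and $D_2=R-1$, so
$$\varrho\le C_VL^C\Big(\frac1{n\lambda^2}+\frac p{Kn\lambda^2}+\frac p{Kn^2\lambda^4}\Big).$$
This meets the hypothesis of Lemma 1, since $\lambda\ge\lambda_*$.

Let $V'$ be the output of SCREEN, so that $W'=W+V'$. Put $Z_k=Q_k(\Theta_k-\Theta_k^W)$. Lemma 1 and (S.10) give

$$\frac1K\sum_G\|Z_k^\top u\|^2\le C(\omega\lambda^2+\zeta^2)\qquad\text{for unit }u\perp V'.\tag{S.11}$$

*Progress.* Put $B'=P_{W^\perp}B$ and $\gamma^2=K^{-1}\sum_G\|P_{V'}Z_k\|_F^2$. Since $P_WZ_k=0$,
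$$e_k^2=\langle Z_k,\Theta_k\rangle=\langle P_{V'}Z_k,B'\widetilde A_k\rangle+\langle Z_k,P_{V'^\perp}B'\widetilde A_k\rangle+\langle Z_k,E_k\rangle.$$
Average over $G$, and apply (S.11) to the columns of $P_{V'^\perp}B'$. Cauchy–Schwarz gives
$$\Phi(W)\le C\lambda\big(\gamma+\sqrt\omega\,\lambda+h+\zeta\big).$$
Choose $\omega_0$ small and the constants in $\lambda_*$ large. Then $\Phi(W)\le C\lambda\gamma+\lambda^2/4$. So either $\Phi(W)\le\lambda^2/2$, or $\gamma\ge c\lambda$.

In the second case, $V'\subseteq W'$ implies $P_{V'}Z_k=P_{V'}Q_k(\Theta_k^{W'}-\Theta_k^W)$. By Pythagoras,
$$\Phi(W)-\Phi(W')=\frac1K\sum_G\|Q_k^{1/2}(\Theta_k^{W'}-\Theta_k^W)\|_F^2\ge c\gamma^2\ge c\lambda^2.$$
Both cases prove the claim with a constant $c_1\in(0,1/2]$. ∎

**Proof of Lemma 6.** We may assume that $\eta=\mathrm{err}_k$ is small. For $r\ne s$, let $\ell(z)$ be the score of $r$ minus the score of $s$ in (1). Let $e(z)$ be the error of its plug-in estimate. If the Bayes rule selects $r$ and the plug-in rule selects $s$, then $0\le\ell\le|e|$. The posterior probability lost is at most $1-\exp(-\ell)\le\ell$.

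Given $y$, the pair $(\ell,e)$ is Gaussian, with $\mathrm{Var}(\ell)\ge M^{-3}$, $\mathbb E\ell^2\le C$ and $\mathbb Ee^2\le C\eta^2$. Write $e=a\ell+e'$ with $e'$ independent of $\ell$. Then $|a|\le C\eta\le1/2$ and $\mathbb Ee'^2\le C\eta^2$. Since $\ell$ has a bounded density,
$$\mathbb E\big[\ell\,\mathbf 1\{0\le\ell\le|e|\}\big]\le\mathbb E\big[\ell\,\mathbf 1\{0\le\ell\le2|e'|\}\big]\le C\,\mathbb Ee'^2\le C\eta^2.$$
Sum over $r,s$ and average over $y$. ∎

## S.2 Proof of Theorem 2

Parts (III) and (IV) above use only $n\ge CL^C(1+p/K)$. So it suffices to find $V_0$ of bounded dimension in which all but $\alpha K$ tasks of $S$ are visible. If $p\le d$, take $V_0=\mathbb R^p$.

Otherwise, take a fine constant-radius net $\mathcal V$ of the $d$-dimensional subspaces, with $|\mathcal V|\le e^{Cp}$. By (S.1), some $V^*\in\mathcal V$ gives every task of $S$ a separation of at least $2c_0$.

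Consider the $d$-dimensional mixtures that satisfy Assumption 1(i) apart from the separation condition. Those with separation at least $2c_0$ form a compact set of characteristic functions. So do those with separation at most $c_0$. By identifiability the two sets are disjoint, so their distance exceeds $2c_2$ for some constant $c_2>0$.

Say that a task *accepts* $V$ if its empirical characteristic function on $V$ is within $c_2$ of the first set. Call a task in $S$ *inaccurate* for $V$ if that function is more than $c_2$ from its expectation. An accurate task that accepts $V$ is visible in $V$. A task accurate for $V^*$ accepts $V^*$.

For fixed $V$, the tasks in $S$ are inaccurate independently, each with probability at most $e^{-cn_1}$. Put $\alpha'=\alpha/3$. The probability that some $V\in\mathcal V$ has more than $\alpha'^2K$ inaccurate tasks is at most
$$e^{Cp}\,2^Ke^{-c\alpha'^2Kn_1}\le(pnK)^{-10}.$$

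Start with $V_0=\{0\}$ and all tasks unmarked. While some $V\in\mathcal V$ is accepted by more than $\alpha'K$ unmarked tasks, add it to $V_0$ and mark those tasks. This stops within $1/\alpha'$ steps, so $\dim V_0\le d/\alpha'$.

At most $\alpha'K$ marked tasks of $S$ fail to be visible in $V_0$. The stopping rule applied to $V^*$ shows that at most $(\alpha'+\alpha'^2)K$ tasks of $S$ remain unmarked. The total is at most $\alpha K$. ∎

## S.3 Proof of Theorem 3

### S.3.1 Lemmas

Let $\chi_j$ be the orthonormal Hermite polynomials and $\varphi$ the standard normal density. For a law $F$ on $\mathbb R$, put $F_j=\int\chi_j\,dF$.

Draw $v$ uniformly from $\{\pm p^{-1/2}\}^p$. Independently, each task draws a law $F$ from a fixed prior on finitely many laws, each with bounded density relative to $\varphi$. Its observations have $v^\top z\sim F$ and an independent standard normal component on $v^\perp$. Call the resulting data law $\mathbb P_1$. With a single law $F$, this is the hidden-direction construction of Diakonikolas, Kane and Stewart (2017).

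**Lemma A.** Suppose $F_j=0$ surely for $1\le j<j_1$, and $\mathbb EF_j=0$ for $1\le j<j_2$. Put $t=\sqrt{D/p}$. If $t\le1/2$ and $nt^{j_1}\le c$, then every polynomial $f$ of degree at most $D$ satisfies
$$(\mathbb E_1f-\mathbb E_0f)^2\le\Big[\exp\big\{C\big(Knt^{j_2}+Kn^2t^{2j_1}\big)\big\}-1\Big]\mathrm{Var}_0(f).$$

**Lemma B.** For each $\tau\in\mathbb R$ there is a law $\nu_\tau$ with exactly $R$ atoms whose first $2R-2$ moments are standard normal. Its moments of orders $2R-1$ and $2R$ exceed the standard normal moments by
$$(R-1)!\,\tau\qquad\text{and}\qquad(R-1)!\,(\tau^2-R).$$
The law $\nu_{-\tau}$ is the reflection of $\nu_\tau$.

### S.3.2 Main proof of Theorem 3

Fix $\rho\in(0,1)$. Let $F^\tau$ be the law of $\rho X+\sqrt{1-\rho^2}\,g$, with $X\sim\nu_\tau$ and an independent $g\sim\mathcal N(0,1)$. Its density relative to $\varphi$ is bounded, and $F_j^\tau=\rho^j\int\chi_j\,d\nu_\tau$. Lemma B and the parity of $\chi_j$ give

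$$F_j^\tau=0\ \ (1\le j\le2R-2),\qquad F_{2R-1}^\tau=c\tau,\qquad F_{2R}^\tau=c'(\tau^2-R),\qquad F_j^{-\tau}=(-1)^jF_j^\tau,\tag{S.12}$$

where $c,c'>0$ depend only on $R$ and $\rho$.

Let $x_r$ be the atoms of $\nu_\tau$. A task with law $F^\tau$ is a GMM with
$$\mu_r=\rho x_rv,\qquad\Sigma=I-\rho^2vv^\top,\qquad\beta_r=\frac{\rho(x_r-x_1)}{1-\rho^2}\,v.$$
For finitely many values of $\tau$, Assumption 1 therefore holds with $B=v$, $h=0$ and a constant $M$. The minimum Mahalanobis separation is proportional to $\rho/\sqrt{1-\rho^2}$, which takes every positive value.

Since $1\le n\le2p^R/D^{R+2}$, we have $t\le1/2$ for $D\ge C$. In each of the four cases below we show that

$$Knt^{j_2}+Kn^2t^{2j_1}\le C/D.\tag{S.13}$$

This implies $nt^{j_1}\le c$, and Lemma A then gives (7).

**Case 1: $\epsilon=0$ and $K\le p$.** Every task has law $F^0$, so $j_1=j_2=2R$. Since $n_\star\le2p^R/K$, we have $Knt^{2R}\le2/D^2$. The second term of (S.13) is at most the square of the first.

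**Case 2: $\epsilon=0$ and $p<K\le p^3$.** Each task has law $F^{\sqrt R}$ or $F^{-\sqrt R}$ with equal probability. By (S.12), we may take $j_1=2R-1$ and $j_2=2R+2$. Since $n_\star\le2p^{R-1/2}/\sqrt K$,
$$Knt^{2R+2}\le\frac{2\sqrt K}{p^{3/2}D}\le\frac2D,\qquad Kn^2t^{4R-2}\le\frac4{D^5}.$$
For $R=2$, exchanging the two labels in the reflected tasks makes all discriminant coefficients equal.

In the remaining cases, each task independently has law $F^0$ with probability $1-\epsilon/2$. Otherwise it is an outlier with a law $F'$ specified below. Chernoff's bound gives $\mathbb P(|S^c|>\epsilon K)\le e^{-\epsilon K/6}$. Given $v$ and $S$, the outlier data are independent of the rest. We will have $j_1=2R$, so
$$Kn^2t^{2j_1}\le D^{-4}.$$

**Case 3: $\epsilon>0$ and $K\le p^2$.** Take $F'=(F^\tau+F^{-\tau})/2$ with $\tau^2=2R/\epsilon$. All odd coefficients vanish, and
$$\mathbb EF_{2R}=c'\big\{-(1-\epsilon/2)R+(\epsilon/2)(\tau^2-R)\big\}=0.$$
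Thus $j_2=2R+2$, and $Knt^{j_2}\le\sqrt K/(pD)\le1/D$.

**Case 4: $\epsilon>0$ and $K>p^2$.** We use a polynomial correction, as in Diakonikolas, Kane and Stewart (2017). Let $F'$ have density $(1+P\mathbf 1_{[-1,1]})\varphi$, where the polynomial $P$ of degree less than $4R$ solves
$$\int_{-1}^1P\varphi=0,\qquad\int_{-1}^1P\chi_j\varphi=-(2/\epsilon-1)F_j^0\quad(1\le j<4R).$$
The Gram matrix of $\chi_0,\dots,\chi_{4R-1}$ on $[-1,1]$ is invertible. So $P$ exists, and $\sup_{[-1,1]}|P|\le C_R\rho^{2R}/\epsilon$, with $C_R$ depending only on $R$. Taking $\rho=c_R\epsilon^{1/(2R)}$ makes $F'$ a probability law. Now $j_2=4R$, and $Knt^{4R}\le Kn^2t^{4R}\le D^{-4}$.

Only Case 4 restricts $\rho$. This proves (7) and properties (i)–(iii). ∎

### S.3.3 Proofs of lemmas

**Proof of Lemma A.** Let $\mathcal L^{\le D}$ be the projection of $d\mathbb P_1/d\mathbb P_0$ on the polynomials of degree at most $D$ in $L^2(\mathbb P_0)$. By Cauchy–Schwarz,
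$$(\mathbb E_1f-\mathbb E_0f)^2\le\big(\|\mathcal L^{\le D}\|^2-1\big)\mathrm{Var}_0(f).$$
Given $v$ and $F$, one observation has likelihood ratio $\sum_jF_j\chi_j(v^\top z)$. Also
$$\mathbb E_0\,\chi_j(v^\top z)\chi_l(v'^\top z)=\mathbf 1\{j=l\}(v^\top v')^j.$$
Multiply over observations and average over two independent draws from the prior. This gives
$$\|\mathcal L^{\le D}\|^2=\sum_{m\le D}b_m\,\mathbb E(v^\top v')^m,$$
where, with $\widetilde F$ an independent copy of $F$,
$$\sum_mb_ms^m=\big[\mathbb E(1+X(s))^n\big]^K,\qquad X(s)=\sum_{j\ge1}F_j\widetilde F_js^j.$$

The coefficients of $\mathbb E(1+X(s))^n$ are sums of terms $(\mathbb EF_{l_1}\cdots F_{l_n})^2$, so $b_m\ge0$. Moreover, $\mathbb E(v^\top v')^m\le(m/p)^{m/2}\le t^m$ for $1\le m\le D$. Therefore
$$\|\mathcal L^{\le D}\|^2\le\big[\mathbb E(1+X(t))^n\big]^K.$$

The coefficients $F_j$ are uniformly bounded, by Parseval's identity. Thus
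$$|X(t)|\le Ct^{j_1}\le1/n,\qquad\mathbb EX(t)=\sum_{j\ge1}(\mathbb EF_j)^2t^j\le Ct^{j_2}.$$
The inequality $(1+X)^n\le1+nX+n^2X^2$, valid for $n|X|\le1$, completes the proof. ∎

**Proof of Lemma B.** Let $J_\tau$ be the symmetric tridiagonal $R\times R$ matrix with off-diagonal entries $\sqrt1,\dots,\sqrt{R-1}$ and diagonal $(0,\dots,0,\tau)$. Let $\nu_\tau$ be its spectral measure at the first basis vector. That vector is cyclic, so $\nu_\tau$ has exactly $R$ atoms.

The $m$-th moment of $\nu_\tau$ is the total weight of closed walks of length $m$ from the first vertex of this weighted path. By the Hermite recurrence, the normal moment is the same sum on the infinite path with edge weights $\sqrt1,\sqrt2,\dots$ and no loop. We compare the two sums.

- Walks of length at most $2R-2$ can use neither the loop nor the edge of weight $\sqrt R$.
- At length $2R-1$, the finite path gains one walk, of weight $(R-1)!\,\tau$.
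- At length $2R$, it gains one walk of weight $(R-1)!\,\tau^2$ and loses one of weight $R!$.

Finally, conjugation by $\mathrm{diag}(1,-1,1,\dots)$ sends $J_{-\tau}$ to $-J_\tau$. This proves the reflection property. ∎

## S.4 General lemmas

**Lemma 7 (Matrix moment inequalities).** Let $q\ge2$. Let $Z_i$ be at most $e^q$ independent random matrices of a common size, with at most $e^q$ rows and columns. Write $\|Z\|_{(q)}=(\mathbb E\|Z\|^q)^{1/q}$.

(i) If the $Z_i$ are centered and $s^2=\|\sum_i\mathbb EZ_iZ_i^\top\|\vee\|\sum_i\mathbb EZ_i^\top Z_i\|$, then
$$\Big\|\sum_iZ_i\Big\|_{(q)}\le C\sqrt q\,s+Cq\max_i\|Z_i\|_{(q)}.$$

(ii) If the $Z_i$ are positive semidefinite, then
$$\Big\|\sum_iZ_i\Big\|_{(q)}\le2\Big\|\sum_i\mathbb EZ_i\Big\|+Cq\max_i\|Z_i\|_{(q)}.$$

This is Theorem A.1 of Chen, Gittens and Tropp (2012), with symmetrization and Hermitian dilation for (i). We have also used $(\mathbb E\max_i\|Z_i\|^q)^{1/q}\le e\max_i\|Z_i\|_{(q)}$.

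**Lemma 8 (Sub-Gaussian concentration).** Take $n_1\ge m+L$ independent copies of a vector in $\mathbb R^m$ whose sub-Gaussian norm is bounded by a constant. Then w.h.p. the sample mean and sample covariance are within $C\sqrt{(m+L)/n_1}$ of their population values, in Euclidean and spectral norm respectively. The constant $C$ depends on the sub-Gaussian bound.

This follows from Theorem 6.5 of Wainwright (2019) and the standard net bound for sub-Gaussian means. We apply it to $W^\top z$ and $W^\top z\,\psi_r(z)$.
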